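\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cK}{{\mathcal K}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Int}{\mathop{\rm int}}

\title{Sequential optimizing strategy matches the universal portfolio
in stationary markets with a nondegenerate Kelly bet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumon, Takemura and Takeuchi asked for a theoretical comparison of their
sequential optimizing strategy with Cover's universal portfolio in the
bounded forecasting game. We prove that the ratio of the two capitals
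converges almost surely to a finite positive limit in every stationary
market whose Kelly bet is nondegenerate. No mixing or martingale condition
is needed. Nondegeneracy means that the moves span the space, that the bet
does not risk ruin, and that each binding constraint has a positive
multiplier. Without the last condition the result fails even for independent
moves. We also treat individual paths whose limiting frequencies have
nondegenerate interior Kelly bets. The log ratio is bounded on all such paths
if and only if the hyperplanes of ruin are finite in number and enclose a
single bounded region. In every other game each strategy beats the other by a
power of the number of rounds on some such path. However, on any path, a gap
of size $u$ in log capital can open during a uniformly nondegenerate period
for only an exponentially small (in $u$) fraction of starting dates. The
main tool is a convergence theorem for line integrals along ergodic averages.
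\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{SV}, a limit
theorem is proved by exhibiting a betting strategy and estimating its
capital. There are two basic ways to build a strategy out of constant
betting proportions. One can average over them, which gives the universal
portfolio of Cover \cite{Cover}. Or one can use at each round the proportion
that has done best so far. The second way, started from artificial training
data, is the sequential optimizing strategy (SOS) of Kumon, Takemura and
Takeuchi \cite{KTT}. It replaces a high-dimensional integral by a concave
maximization. The numerical examples in \cite{KTT} show no consistent winner,
and the theoretical comparison of the two strategies was left open there.

In this paper we carry out the comparison to within a constant factor in
capital. Our main result is that the ratio of the two capitals has a finite
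positive limit, almost surely, in any stationary market whose Kelly bet is
nondegenerate in the sense of Section \ref{sec:results}. The dependence
between rounds is arbitrary. The best constant proportion in hindsight may
therefore converge arbitrarily slowly, and yet the whole effect of replacing
integration by maximization is one random constant.

This does not follow from the convergence of frequencies. We determine all
games in which the two strategies are equivalent path by path, for paths
whose limiting frequencies have nondegenerate interior Kelly bets. Such games
have at most $2d$ nonzero moves in dimension $d$. In every other game the
ratio can tend to zero or to infinity while the frequencies converge, and it
can do so polynomially fast if they oscillate. To produce a large effect,
however, Reality must know the date on which the two strategies were started.
We prove this in a quantitative form that involves no probability.

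Earlier comparisons are coarser or need stronger assumptions. When one-round
losses are bounded, SOS and its relatives trail the hindsight log capital by
$O(\log N)$ after $N$ rounds on every path \cite{GS,AH,KTT}. This determines
the ratio only up to a power of $N$. Without the boundedness, Zimmert,
Agarwal and Kale \cite{ZAK} showed that the worst-case deficiency is at least
exponential in the dimension, and J\'ez\'equel, Ostrovskii and Gaillard
\cite{JOG} restored the optimal order by changing the strategy. Comparisons
in ergodic markets, such as \cite{CSW}, concern exponential growth rates. For
independent returns the loss of the empirical strategy was studied by M\'ori
\cite{Mori}, and a logarithmic bound on the expected deficiency of the
log-barrier version appears in \cite{UD}. In statistics the analogous question
is whether plug-in and Bayesian prediction agree \cite{Dawid,Wei}. For
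misspecified exponential families they can differ at order $\log N$ even for
independent data \cite{GR}. We know of no earlier comparison at constant order
under stationarity alone.

Our method is to write the log ratio as a line integral along the path of
empirical distributions. The integrand is usually not closed, so Reality can
accumulate a gap by steering the frequencies around loops. We show that
ergodic averages almost surely do not do this.

Section \ref{sec:results} sets up the game and states the results. Section
\ref{sec:line} derives the line integral. Section \ref{sec:ergodic} proves the
convergence theorem and applies it to stationary markets and to starting
dates. Section \ref{sec:paths} treats individual paths, and Section
\ref{sec:discussion} contains some remarks. The degenerate case is handled in
the Appendix.

\section{Two strategies and the ratio of their capitals}
\label{sec:results}

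Let $D\subset\R^d$ be compact, with the origin in the interior of its convex
hull. The proportions that can never make Skeptic's capital negative form the
convex body
\[
A=\{\alpha\in\R^d \mid 1+\alpha\cdot x\ge0,\ \forall x\in D\}.
\]

\medskip\noindent
\textsc{Bounded Forecasting Game}\\
\textbf{Protocol:}
\begin{quote}
$\cK_0:=1$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1em} Skeptic chooses $\alpha_n\in A$.\\
\hspace*{1em} Reality chooses $x_n\in D$.\\
\hspace*{1em} $\cK_n:=\cK_{n-1}(1+\alpha_n\cdot x_n)$.\\
END FOR
\end{quote}

Fix training data $z_1,\dots,z_{n_0}\in\R^d$ and put
\[
s_i(\alpha)=1+\alpha\cdot z_i,\qquad
P=\{\alpha\mid s_i(\alpha)\ge0,\ \forall i\},\qquad
b(\alpha)=\sum_i\log s_i(\alpha).
\]
We assume throughout that $P\subset A$, and that for each $\alpha\in P$ the
vectors $z_i$ with $s_i(\alpha)=0$ are linearly independent. Let
$\Phi_n(\alpha)=\sum_{i=1}^n\log(1+\alpha\cdot x_i)$ and let $\alpha_n^*$
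maximize $\Phi_n+b$ on $P$. SOS plays $\alpha_n=\alpha_{n-1}^*$. Fix also a
positive continuous probability density $w$ on $P$. The capitals of SOS, of
the universal portfolio and of the best proportion in hindsight are
\[
\cK_N^*=\prod_{n=1}^N(1+\alpha_{n-1}^*\cdot x_n),\qquad
\cK_N^U=\int_P e^{\Phi_N(\alpha)}w(\alpha)\,d\alpha,\qquad
\bar\cK_N=\max_P e^{\Phi_N}.
\]
We study $R_N=\log(\cK_N^*/\cK_N^U)$.

The $2d$ training vectors proposed in \cite{KTT} give a cube
$P\subset\Int A$. Cover's market of $d+1$ stocks is also included: measure
capital relative to the uniformly rebalanced portfolio and let $P$ be the
simplex of portfolios. Then SOS is follow-the-leader with the logarithmic
barrier. If the ratios between price relatives are bounded, we can again take
$P\subset\Int A$.

Distributions on $D$ carry the weak topology, and $g_N$ denotes the empirical
distribution of $x_1,\dots,x_N$. For a distribution $g$ put
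$\phi_g(\alpha)=\int\log(1+\alpha\cdot x)\,g(dx)$. If the support of $g$ spans
$\R^d$, then $\phi_g$ has a unique maximizer $\alpha(g)$ on $P$, the
{\em Kelly bet}. If in addition $\alpha(g)\in\Int A$, we call $g$
{\em admissible}. In that case
\[
\nabla\phi_g(\alpha(g))=-\sum_{i\in S(g)}\lambda_i z_i,\qquad
\lambda_i\ge0,\qquad S(g)=\{i\mid s_i(\alpha(g))=0\}.
\]
Write $c(g)=|S(g)|$. An admissible $g$ is {\em regular}, and its Kelly bet is
{\em nondegenerate}, if all these $\lambda_i$ are positive. It is
{\em interior} if $S(g)$ is empty.

We shall see that the regular distributions form an open set. When
$P\subset\Int A$ this set is also dense. Indeed, at a maximizer of $\phi_g$ we
can shift the gradient by a small positive multiple of
$-\sum_{i\in S}z_i$, where $S$ is the set of binding constraints, by adding
small masses on a finite subset of $D$ that positively spans $\R^d$.

Our main theorem is the following.

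\begin{theorem}
\label{thm:stationary}
{\rm (i)} Let $x_1,x_2,\dots$ be a stationary process in $D$ and let $g$ be
the almost sure limit of $g_N$. Almost surely on the event that $g$ is
regular,
\[
\frac{\cK_N^*}{\cK_N^U}\qquad\text{and}\qquad
N^{(d+c(g))/2}\,\frac{\cK_N^*}{\bar\cK_N}
\]
converge to finite positive limits.

{\rm (ii)} If the $x_n$ are independent with a common distribution that is
admissible but not regular, then $\cK_N^*/\cK_N^U\to0$ almost surely.
\end{theorem}

Thus for an admissible $g$, the two strategies are equivalent in every
ergodic market with marginal $g$ if and only if $g$ is regular.

The information criterion of \cite{KTT} for selecting betting items charges
the penalty $\frac12\log[I_N]$, where
\[
[I_N]=\prod_{n=1}^N\frac{|I_n(\alpha_n^*)|}{|I_{n-1}(\alpha_n^*)|},\qquad
I_n=-\nabla^2(\Phi_n+b),
\]
and $|\cdot|$ is the determinant. This penalty depends on the order of the
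moves. The next result identifies it with that of Schwarz \cite{Schwarz}.

\begin{corollary}
\label{cor:bic}
For a stationary process, $\log[I_N]-d\log N$ converges almost surely on the
event that $g$ is interior.
\end{corollary}

We now drop all stochastic assumptions. A path $x_1x_2\dots$ is called
{\em interior} if every limit point of $(g_N)$ is interior. The set $D$ is
called {\em flat} if it is finite and the complement of the hyperplanes of
ruin
\[
\{\alpha\mid 1+\alpha\cdot x=0\},\qquad x\in D\setminus\{0\},
\]
has no bounded component other than $\Int A$. The horse race with $d+1$
outcomes is flat, and so is $\{\pm e_1,\dots,\pm e_d\}$. A flat set has at
most $2d$ nonzero points (Section \ref{subsec:closed}).

\begin{theorem}
\label{thm:paths}
{\rm (i)} If $D$ is flat, then $R_N$ is bounded on each interior path.

{\rm (ii)} If $D$ is not flat, there are $\gamma>0$ and two interior paths on
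which, respectively,
\[
R_N=\gamma\log N+O(1),\qquad R_N=-\gamma\log N+O(1).
\]
For each sign there is also an interior path on which $g_N$ converges and
$R_N\to\pm\infty$.
\end{theorem}

Finally fix a finite path $x_1\dots x_T$. For $0\le t<T$ let $R_n^{(t)}$ and
$g_n^{(t)}$ be computed from $x_{t+1},x_{t+2},\dots$, so that both strategies
start on date $t$. Given a set $\cG$ of distributions, let $\rho_t$ be the
maximum of $|R_N^{(t)}-R_m^{(t)}|$ over all $1\le m\le N\le T-t$ such that
$g_m^{(t)},\dots,g_N^{(t)}\in\cG$. Put $\rho_t=0$ if there is no such pair.

\begin{theorem}
\label{thm:dates}
Let $\cG$ be a compact set of regular distributions. There are
$C,\kappa>0$ such that for every $T$, every path $x_1\dots x_T$ and every
$u>0$,
\[
\#\{0\le t<T\mid\rho_t>u\}\le C\,T e^{-\kappa u}.
\]
\end{theorem}

When $D$ is not flat, the decay in $u$ is in general no faster than
exponential. We show this at the end of Section \ref{sec:paths}.

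\section{The log ratio as a line integral}
\label{sec:line}

We first work near a fixed regular distribution $g^0$, and then combine the
local estimates.

\subsection{Dependence of the optimal proportion on the data}

Let $O=\tau\Int A$, where $\tau<1$ is so large that $\alpha(g^0)\in O$. Let
$\HH$ be the $L^2$ Sobolev space on $O$ of an integer order greater than
$5+d/2$. It is a separable Hilbert space whose norm controls the derivatives
up to order five uniformly. Hence $a(\alpha)$, $\nabla a(\alpha)$ and
$\nabla^2a(\alpha)$ are $C^2$ functions of $(a,\alpha)\in\HH\times O$. The
function $\alpha\mapsto\log(1+\alpha\cdot x)$ is an element of $\HH$ depending
continuously on $x\in D$, so $g\mapsto\phi_g\in\HH$ is continuous. Put
\[
f_n(\alpha)=\log(1+\alpha\cdot x_n),\qquad
a_n=\phi_{g_n}=\frac{f_1+\dots+f_n}{n},\qquad \Delta a_n=a_{n+1}-a_n .
\]

Write $S=S(g^0)$ and $c=|S|$. Choose affine coordinates
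$(s,v)\in\R^c\times\R^{d-c}$ for $\alpha$ with $s=(s_i)_{i\in S}$. Near
$\alpha(g^0)$ we have $P=\{s\ge0\}$ and $b=\sum_{i\in S}\log s_i+b_0$ with
$b_0$ smooth. Consider the equations
\begin{equation}
\label{eq:central}
s_i\,\partial_{s_i}(a+\epsilon b_0)=-\epsilon\quad(i\in S),\qquad
\nabla_v(a+\epsilon b_0)=0 .
\end{equation}
They hold at $a=\phi_{g^0}$, $\epsilon=0$, $\alpha=\alpha(g^0)$. There the
Jacobian in $(s,v)$ is block triangular, with invertible diagonal blocks
$-{\rm diag}(\lambda_i)$ and $\nabla_v^2a$. The implicit function theorem
gives a $C^2$ solution $\alpha(a,\epsilon)$ nearby.

Since $\partial_{s_i}a<0$ in this neighborhood, the solution has $s=0$ for
$\epsilon=0$ and $s>0$ for $\epsilon>0$. By concavity
$\alpha(\phi_g,0)=\alpha(g)$ for $g$ near $g^0$, and such a $g$ is regular
with $S(g)=S$. So regularity is an open condition, $\alpha(g)$ is continuous
and $c(g)$ is locally constant. Likewise $\alpha_n^*=\alpha(a_n,1/n)$ when
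$g_n$ is near $g^0$ and $n$ is large. Define
\[
\beta(a)=\partial_\epsilon\alpha(a,0),\qquad
I(a)=-\nabla_v^2a(\alpha(a,0)).
\]
Differentiating the first group of equations in (\ref{eq:central}) with
respect to $\epsilon$, and using the second, gives
\begin{equation}
\label{eq:beta}
\beta(a)\cdot\nabla a(\alpha(a,0))=-c .
\end{equation}

\subsection{One round of SOS}

Let $g_n$ be near $g^0$ and let $n$ be large. All errors below are uniform.
Write $f=f_{n+1}$, $I=I(a_n)$, $\beta=\beta(a_n)$, and evaluate functions at
$\alpha(g_n)$ unless another point is shown. Then
\[
\log\cK_{n+1}^*-\log\cK_n^*=f+\frac1n\,\beta\cdot\nabla f+O(n^{-2}).
\]
The function $\psi(t)=\max_P(a_n+tf)$ has derivative
$f(\alpha(a_n+tf,0))$. Therefore
\[
\log\bar\cK_{n+1}-\log\bar\cK_n=n\{\psi(1/n)-\psi(0)\}
=f+\frac1{2n}(\nabla_vf)\tp I^{-1}\nabla_vf+O(n^{-2}).
\]
Because $f$ is the logarithm of an affine function,
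$\nabla_vf(\nabla_vf)\tp=-\nabla_v^2f$. This makes the quadratic term linear
in $f$. Substituting $f/n=a_n/n+\Delta a_n+O(n^{-2})$ we get
\begin{equation}
\label{eq:leverage}
\frac1n(\nabla_vf)\tp I^{-1}\nabla_vf
=\frac{d-c}{n}-\tr\big(I^{-1}\nabla_v^2\Delta a_n\big)+O(n^{-2}).
\end{equation}
The same substitution in the term $\beta\cdot\nabla f/n$, together with
(\ref{eq:beta}), now yields
\begin{equation}
\label{eq:step}
\log\frac{\cK_{n+1}^*}{\bar\cK_{n+1}}-\log\frac{\cK_n^*}{\bar\cK_n}
=-\frac{d+c}{2n}+\langle\omega(a_n),\Delta a_n\rangle+O(n^{-2}),
\end{equation}
where $\omega(a)\in\HH$ is defined by
\begin{equation}
\label{eq:omega}
\langle\omega(a),e\rangle=\beta(a)\cdot\nabla e(\alpha(a,0))
+\frac12\tr\big(I(a)^{-1}\nabla_v^2e(\alpha(a,0))\big),\qquad e\in\HH .
\end{equation}
Both terms are locally Lipschitz in $a$ and independent of the choice of the
coordinates $v$.

\subsection{The universal portfolio}

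We use Laplace's method, as in \cite{Cover}. In the integral for
$\cK_n^U/\bar\cK_n$ substitute $s=s'/n$ and $v=v(\alpha(g_n))+v'/\sqrt n$.
The exponent becomes
\[
-\lambda\cdot s'-\tfrac12(v')\tp I(a_n)v'+o(1),
\]
uniformly on bounded subsets of $\{s'\ge0\}$ and for $g_n$ near $g^0$. It is
concave and vanishes at the origin. For a large fixed $r$ it is at most $-1$
at distance $r$ from the origin, and hence at most $-\|(s',v')\|/r$ beyond
that distance. So the tails are uniformly small, and
\begin{equation}
\label{eq:laplace}
\log\frac{\cK_n^U}{\bar\cK_n}=-\frac{d+c}{2}\log n+h(g_n)+o(1).
\end{equation}
Here $e^{h(g)}$ equals
$w(\alpha(g))(2\pi)^{(d-c)/2}|I(\phi_g)|^{-1/2}\prod_i\lambda_i^{-1}$
times the constant Jacobian of the coordinates. In particular $h$ is
continuous.

Now let $\cG$ be a compact set of regular distributions. One value of $\tau$
serves for all of $\cG$, and finitely many of the above neighborhoods cover
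it. The map $\omega$ is locally Lipschitz on the compact set
$\{\phi_g\mid g\in\cG\}$, hence Lipschitz there. By Kirszbraun's extension
theorem, followed by projection onto a ball, it extends to a bounded
Lipschitz map $\HH\to\HH$. Put
\begin{equation}
\label{eq:Gamma}
\Gamma(m,N)=\sum_{n=m}^{N-1}\langle\omega(a_n),a_{n+1}-a_n\rangle .
\end{equation}
For each fixed $n$, $R_n$ is a continuous function on $D^n$, so the first few
rounds contribute a bounded amount. Summing (\ref{eq:step}) and subtracting
(\ref{eq:laplace}), we arrive at the following.

\begin{proposition}
\label{prop:line}
For a compact set $\cG$ of regular distributions there are finite constants
$\epsilon_m\to0$ such that, on every path and whenever
$g_m,\dots,g_N\in\cG$,
\[
\big|R_N-R_m-\Gamma(m,N)+h(g_N)-h(g_m)\big|\le\epsilon_m .
\]
\end{proposition}

\section{Line integrals along ergodic averages}
\label{sec:ergodic}

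\subsection{A convergence theorem}

In this subsection $\HH$ is any separable real Hilbert space, and
$\omega:\HH\to\HH$ has norm and Lipschitz constant at most one. Write
$W(p,q)=\langle\omega(p),q-p\rangle$. We use two identities. The first is
\begin{equation}
\label{eq:triangle}
W(p,q)+W(q,r)-W(p,r)=\langle\omega(q)-\omega(p),r-q\rangle .
\end{equation}
The second compares two sequences $(p_n)$ and $(q_n)$. With $e_n=p_n-q_n$,
\begin{align}
W(p_n,p_{n+1})-W(q_n,q_{n+1})
&=\langle\omega(q_{n+1}),e_{n+1}\rangle-\langle\omega(q_n),e_n\rangle
\nonumber\\
&\quad+\langle\omega(p_n)-\omega(q_n),\Delta p_n\rangle
-\langle\omega(q_{n+1})-\omega(q_n),e_{n+1}\rangle .
\label{eq:ladder}
\end{align}
The first line on the right telescopes, and the second is at most
$\|e_n\|\|\Delta p_n\|+\|\Delta q_n\|\|e_{n+1}\|$ in absolute value. This
proves the next lemma.

\begin{lemma}
\label{lem:ladder}
Suppose that $\|\Delta p_n\|,\|\Delta q_n\|\le C/n$ and
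$\|p_n-q_n\|\le Cm/n$ for $n\ge m$. Then for all $N>m$ the sums of
$W(p_n,p_{n+1})$ and of $W(q_n,q_{n+1})$ over $m\le n<N$ differ by at most
$2C+4C^2$.
\end{lemma}

\begin{theorem}
\label{thm:ergodic}
Let $(f_n)$ be a stationary process in $\HH$ with $\|f_n\|\le1$. Let
$a_n=(f_1+\dots+f_n)/n$ and define $\Gamma$ by (\ref{eq:Gamma}). Then
$\Gamma(1,N)$ converges almost surely, and $E\sup_N|\Gamma(1,N)|$ is bounded
by an absolute constant.
\end{theorem}

The terms of the series are of order $1/n$, so cancellation is essential. The
similar series $\sum(f_n-Ef_n)/n$ can diverge \cite{Halmos}. Our proof
combines Young's bisection argument \cite{Young} with the comparison between
ergodic averages and dyadic martingales due to Bourgain \cite{Bourgain} and to
Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW}. For linear $\omega$ the sum
is a paraproduct. Related estimates for lacunary paraproducts are in
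\cite{DMT,KS}.

\begin{proof}
Extend the process to $n\in\mathbb Z$. By Herglotz's theorem there is a
measure $\sigma$ on $[-\pi,\pi]$, of mass at most one, such that
\begin{equation}
\label{eq:spectral}
E\Big\|\sum c_nf_n\Big\|^2
=\int\Big|\sum c_ne^{in\vartheta}\Big|^2\sigma(d\vartheta)
\end{equation}
for finite real sequences $(c_n)$. Call $\sum c_ne^{in\vartheta}$ the symbol
of $\sum c_nf_n$. The symbol of an average of $p$ consecutive terms has
modulus at most $\min(1,\pi/(p|\vartheta|))$. Below $C$ denotes absolute
constants.

\medskip\noindent{\em Step 1: reduction to dyadic times.}
Let ${\mathcal J}_j$ consist of $[2^j,2^{j+1}]$ and all intervals obtained
from it by repeated bisection, down to length one. Put
\[
Q_j=\sum_{[p,q]\in{\mathcal J}_j}\|a_q-a_p\|^2,\qquad\text{so that}\qquad
\sum_{j\ge0}Q_j=\sum_{l\ge1}\sum_{i\ge0}\|a_{(l+1)2^i}-a_{l2^i}\|^2 .
\]
The vector $(l+1)(a_{(l+1)p}-a_{lp})$ is the average over $(lp,(l+1)p]$ minus
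$a_{lp}$. The symbol of each of these two averages is within
$(l+1)p|\vartheta|$ of $1$. So their difference has a symbol bounded by
\[
2\min\big(1,\ (l+1)p|\vartheta|,\ \pi/(p|\vartheta|)\big).
\]
The sum of the squares of this bound over $p=1,2,4,\dots$ is at most
$C\log(l+1)$. Hence
\begin{equation}
\label{eq:Q}
E\sum_jQ_j\le C\sum_{l\ge1}\frac{\log(l+1)}{(l+1)^2}\le C .
\end{equation}

By (\ref{eq:triangle}), bisecting an interval changes its contribution
$W(a_p,a_q)$ by at most the sum of the squared increments over the two halves.
Repeating this gives
\begin{equation}
\label{eq:block}
|\Gamma(2^j,2^{j+1})-W(a_{2^j},a_{2^{j+1}})|\le Q_j .
\end{equation}
For $2^j<N\le2^{j+1}$, the interval $[2^j,N]$ is a union of nonoverlapping
members of ${\mathcal J}_j$ of distinct lengths. The increment of $a$ over a
member of length $2^{j-r}$ has norm at most $\min(2^{1-r},Q_j^{1/2})$. The
same bisection therefore shows that
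\[
\max_{2^j\le N\le2^{j+1}}|\Gamma(2^j,N)|
\le Q_j+\sum_{r\ge0}\min(2^{1-r},Q_j^{1/2}).
\]
The right side is at most $Q_j+4$ and tends to zero almost surely. By
(\ref{eq:Q}) and (\ref{eq:block}), it remains to prove both assertions for the
series $\sum_jW(a_{2^j},a_{2^{j+1}})$.

\medskip\noindent{\em Step 2: a reversed martingale.}
Let $\delta_0,\delta_1,\dots$ be independent fair bits, independent of the
process. Put
\[
U_j=\sum_{i<j}\delta_i2^i,\qquad f_n^{(j)}=f_{n-U_j},\qquad
M_j=2^{-j}\sum_{n=1}^{2^j}f_n^{(j)} .
\]
Let $\cF_j$ be generated by the sequence $f^{(j)}$ and by
$\delta_j,\delta_{j+1},\dots$. These $\sigma$-fields decrease with $j$. By
stationarity $f^{(j+1)}$ is independent of all the bits, so $\delta_j$ is
independent of $\cF_{j+1}$. Now $M_j$ is the average of $f^{(j+1)}$ over the
first or the second half of $\{1,\dots,2^{j+1}\}$, according as $\delta_j$ is
$0$ or $1$. Hence $E[M_j\mid\cF_{j+1}]=M_{j+1}$, and by orthogonality
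\begin{equation}
\label{eq:M}
\sum_jE\|\Delta M_j\|^2\le1 .
\end{equation}
Let $e_j=a_{2^j}-M_j$. Given the bits, its symbol is that of $a_{2^j}$
multiplied by $1-e^{-iU_j\vartheta}$. This is bounded by
$C\min(2^j|\vartheta|,(2^j|\vartheta|)^{-1})$, so (\ref{eq:spectral}) gives
\begin{equation}
\label{eq:e}
\sum_jE\|e_j\|^2\le C .
\end{equation}

\medskip\noindent{\em Step 3: convergence.}
Apply (\ref{eq:ladder}) to $p_j=a_{2^j}$ and $q_j=M_j$, and put
$\zeta_j=\langle\omega(M_{j+1}),\Delta M_j\rangle$. We obtain
\[
W(a_{2^j},a_{2^{j+1}})=\zeta_j+\langle\omega(M_{j+1}),e_{j+1}\rangle
-\langle\omega(M_j),e_j\rangle+r_j,
\]
where
$|r_j|\le\|\Delta M_j\|^2+\|e_j\|Q_j^{1/2}+\|\Delta M_j\|\|e_{j+1}\|$.
By (\ref{eq:Q}), (\ref{eq:M}) and (\ref{eq:e}) we have $E\sum|r_j|\le C$. The
telescoping terms are bounded by $2$ and tend to zero almost surely.

Finally, $\zeta_j$ is $\cF_j$-measurable and $E[\zeta_j\mid\cF_{j+1}]=0$.
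Doob's inequality, applied to the sums taken in reverse order, gives
\[
E\max_{p\le r\le q}\Big|\sum_{j=p}^r\zeta_j\Big|^2
\le C\sum_{j=p}^qE\|\Delta M_j\|^2 .
\]
Letting $q\to\infty$ and using (\ref{eq:M}), we see that $\sum\zeta_j$
converges almost surely and that the supremum of its absolute partial sums
has expectation at most $C$.
\end{proof}

After rescaling, Lemma \ref{lem:ladder} and Theorem \ref{thm:ergodic} apply to
any bounded sequence $(f_n)$ and any bounded Lipschitz $\omega$, with
constants depending on these bounds.

\subsection{Stationary markets}

\begin{proof}[Proof of Theorem \ref{thm:stationary}(i)]
The limit $g$ exists by Birkhoff's theorem. The open set of regular
distributions is a countable union of interiors of compact sets $\cG$ of
regular distributions. So we may fix $\cG$ and work on the event that $g$ lies
in its interior. Then $g_n\in\cG$ for all large $n$, and $h(g_n)$ converges.
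By Theorem \ref{thm:ergodic} and Proposition \ref{prop:line}, $(R_N)$ is
almost surely a Cauchy sequence. The second limit follows from
(\ref{eq:laplace}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bic}]
Work on the same event, with $\cG$ consisting of interior distributions. The
$(n+1)$st factor of $[I_N]$ is $1+y\tp I_n(\alpha_{n+1}^*)^{-1}y$, where
$y=\nabla f_{n+1}(\alpha_{n+1}^*)$. Since
$\alpha_{n+1}^*=\alpha(g_n)+O(1/n)$, its logarithm equals the left side of
(\ref{eq:leverage}), with $c=0$, up to $O(n^{-2})$. Now apply Theorem
\ref{thm:ergodic} to a bounded Lipschitz extension of the trace term in
(\ref{eq:omega}).
\end{proof}

\subsection{Starting dates}

\begin{proof}[Proof of Theorem \ref{thm:dates}]
Constants here depend on $\cG$ and the game but not on the path. Extend the
path arbitrarily, choose $L$ with $T\le2^L<2T$, and let $\Gamma_t$ be the sum
(\ref{eq:Gamma}) for starting date $t$. For $0\le t<2^L$ and $0\le i\le L$
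put $X_i(t)=\Gamma_t(2^i,2^L)$. The sum of $\|\Delta a_n\|$ between
consecutive powers of two is bounded, so Proposition \ref{prop:line} gives
\begin{equation}
\label{eq:rho}
\rho_t\le C+2\max_i|X_i(t)| .
\end{equation}

Let $J$ be a dyadic block of $2^i$ starting dates. For two dates in $J$ the
$n$th running means differ by at most $C2^i/n$. By Lemma \ref{lem:ladder},
$X_i$ varies by at most $C$ on $J$.

Next, for $t\in J$ the difference $X_0(t)-X_i(t)=\Gamma_t(1,2^i)$ depends only
on a fixed block of $2^{i+1}$ moves. Repeat this block periodically and shift
it uniformly at random. The result is a stationary process, so by Theorem
\ref{thm:ergodic} the average of $|X_0-X_i|$ over $J$ is at most $C$.

Let $\bar X_J$ be the average of $X_0$ over $J$. We have shown that
\[
|X_i(t)-\bar X_J|\le C\quad(t\in J),\qquad
\frac1{|J|}\sum_{t\in J}|X_0(t)-\bar X_J|\le C .
\]
As $X_L=0$, the overall average of $X_0$ is also bounded. The dyadic
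John--Nirenberg inequality \cite{JN} says that a function with bounded mean,
and with bounded mean oscillation on all dyadic blocks, satisfies
$2^{-L}\sum_te^{\kappa'|X_0(t)|}\le C'$, where $\kappa',C'>0$ depend only on
the bounds. By Doob's inequality for the dyadic martingale of $X_0$, the
fraction of $t$ with $\max_{J\ni t}|\bar X_J|>u$ is at most
$C'e^{-\kappa'u}$. Together with (\ref{eq:rho}) this proves the theorem.
\end{proof}

\section{Individual paths}
\label{sec:paths}

Let $D'=\{\xi_1,\dots,\xi_q\}\subset D$ have the origin in the interior of its
convex hull, and put $\ell_j(\alpha)=1+\alpha\cdot\xi_j$. For a vector $k$ of
positive weights let $\Lambda(k)$ be the maximum of $\sum_jk_j\log\ell_j$ on
the region where all $\ell_j$ are positive, and let $\hat\alpha(k)$ be the
maximizer. Both are real analytic in $k$. With $y_j=\xi_j/\ell_j(\hat\alpha)$
we have $\sum_jk_jy_j=0$, and differentiation gives
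\begin{equation}
\label{eq:G}
\partial_j\Lambda=\log\ell_j(\hat\alpha),\qquad
G_{ij}:=\partial_i\partial_j\Lambda
=y_i\tp\Big(\sum_lk_ly_ly_l\tp\Big)^{-1}y_j .
\end{equation}
Define the differential form $\theta=\sum_jG_{jj}\,dk_j$. For interior
distributions (\ref{eq:central}) gives $\beta=I^{-1}\nabla b$. So on the
interior distributions $g$ carried by $D'$, regarded as weight vectors,
(\ref{eq:omega}) becomes
\begin{equation}
\label{eq:finite}
\langle\omega(\phi_g),d\phi_g\rangle=d\{b(\alpha(g))\}-\tfrac12\theta .
\end{equation}
The question is therefore whether $\theta$ is closed.

\subsection{Games in which the form is closed}
\label{subsec:closed}

\begin{lemma}
\label{lem:closed}
The form $\theta$ is closed on the positive orthant if and only if $D'$ is
flat.
\end{lemma}

The proof uses the correspondence between critical points and bounded
regions found by Varchenko \cite{Varchenko}. The product formula in its second
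half is a case of Huh's description of models with a rational maximum
likelihood estimator \cite{Huh}. We include the arguments that we need. For a
nonempty $B\subset\{1,\dots,q\}$ write $k_B=\sum_{j\in B}k_j$, and let $1_B$
be the indicator vector of $B$.

\begin{proof}
Let $Z=\{\eta\in\R^q\mid\sum_j\eta_j\xi_j=0\}$ and consider the polynomial map
\begin{equation}
\label{eq:param}
\R^d\times Z\ni(\alpha,\eta)\longmapsto k=(\eta_j\ell_j(\alpha))_{j}\in\R^q .
\end{equation}
The preimages of a positive $k$ correspond exactly to the points $\alpha$ off
the hyperplanes with $\sum_jk_j\xi_j/\ell_j(\alpha)=0$. We call these points
critical. Each bounded region contains exactly one, the maximizer of the
strictly concave function $\sum_jk_j\log|\ell_j|$. An unbounded region
contains none, since this function has positive derivative along a direction
of recession.

\medskip\noindent{\em Suppose that $\theta$ is closed.}
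Then $\partial_i\partial_j^2\Lambda=\partial_i^2\partial_j\Lambda$ for all
$i,j$. So a partial derivative of $\Lambda$ depends only on its order $r$ and
on the set $B'$ of indices that occur in it. Fix a positive $k^0$. For
$r\ge q$, M\"obius inversion gives unique numbers $a_{r,B}$ such that this
derivative at $k^0$ equals $\sum_{B\supset B'}a_{r,B}$ for every nonempty
$B'$. Equivalently, the $r$th differential at $k^0$ is
$\sum_Ba_{r,B}(dk_B)^r$.

Since $\Lambda$ is homogeneous of degree one, Euler's identity and uniqueness
give $k_B^0\,a_{r+1,B}=(1-r)a_{r,B}$. The derivatives of $t\log t$ at $k_B^0$
obey the same recursion. By analyticity, $\Lambda-\sum_Bc_Bk_B\log k_B$ is a
polynomial for suitable constants $c_B$. Its Hessian is homogeneous of degree
$-1$ and therefore vanishes. Thus
\begin{equation}
\label{eq:horn}
G=\sum_Bc_B\,\frac{1_B1_B\tp}{k_B}.
\end{equation}

Through (\ref{eq:param}) and (\ref{eq:G}), both sides of (\ref{eq:horn}) are
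rational functions of $(\alpha,\eta)$. They agree on the nonempty open set
where all $\eta_j$ and $\ell_j(\alpha)$ are positive, so they agree wherever
they are defined. Hence any two critical points $\alpha,\alpha'$ for the same
positive $k$ give the same matrix $G$. Its column space is
\[
Y=\big\{(\xi_j\cdot u/\ell_j(\alpha))_j\mid u\in\R^d\big\}
=\big\{(\xi_j\cdot u/\ell_j(\alpha'))_j\mid u\in\R^d\big\}.
\]
So $Y$ is stable under coordinatewise multiplication by
$r_j=\ell_j(\alpha')/\ell_j(\alpha)$. Taking $u=\alpha'-\alpha$ shows that
$(r_j-1)_j\in Y$, and consequently $((r_j-1)^2)_j\in Y$. But $k$ is positive
and orthogonal to $Y$. Therefore all $r_j=1$ and $\alpha'=\alpha$. There is
only one bounded region.

\medskip\noindent{\em Suppose that $D'$ is flat.}
For positive $k$ every complex critical point is real. Indeed, multiply the
equation by ${\rm Im}\,\alpha$ and take imaginary parts to get
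$\sum_jk_j(\xi_j\cdot{\rm Im}\,\alpha)^2/|\ell_j(\alpha)|^2=0$. So the
complexification of (\ref{eq:param}), a map between spaces of dimension $q$,
has exactly one preimage over a Zariski dense set. It is birational, and
$\hat\alpha$ is a rational function of $k$.

Put $\ell_0=1$ and $k_0=-(k_1+\dots+k_q)$. The critical point equation says
that
\begin{equation}
\label{eq:affine}
\sum_{j=0}^qk_j\,\frac{\ell_j(\cdot)}{\ell_j(\hat\alpha(k))}=0
\end{equation}
as an affine function. Let $p$ be an irreducible complex polynomial in $k$
that occurs in the factorization of some $\ell_j(\hat\alpha)$. Let $\nu$ be
the largest exponent of $p$ in $\ell_0(\hat\alpha),\dots,\ell_q(\hat\alpha)$,
and let $B'$ be the set of indices where it is attained. This is a nonempty
proper subset of $\{0,\dots,q\}$.

At a generic point $\bar k$ of $\{p=0\}$, the functions
$\ell_j(\hat\alpha)/p^\nu$, $j\in B'$, have finite nonzero limits $u_j$.
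Multiplying (\ref{eq:affine}) by $p^\nu$ and letting $k\to\bar k$ gives
$\sum_{j\in B'}\bar k_j\ell_j(\cdot)/u_j=0$. Evaluate this identity at
$\hat\alpha(k)$, divide by $p^\nu$ and let $k\to\bar k$ again. We get
$\sum_{j\in B'}\bar k_j=0$. Hence $p$ is proportional to $k_B$, where $B$ is
whichever of $B'$ and its complement omits $0$.

It follows that $\ell_j(\hat\alpha)=C_j\prod_Bk_B^{m_{jB}}$, and so
$G_{ij}=\sum_{B\ni i}m_{jB}/k_B$. The functions $1/k_B$ are linearly
independent and $G$ is symmetric. Thus $m_{jB}$ is a constant $c_B$ for
$j\in B$ and zero otherwise, and $\theta=d\sum_Bc_B\log k_B$.
\end{proof}

Flat sets have a classical description. By Zaslavsky \cite{Zaslavsky}, the
number of bounded regions is the beta invariant of the matroid represented by
the constant $1$ and the nonconstant functions $\ell_j$. By Brylawski
\cite{Brylawski}, this invariant is one exactly when the matroid comes from a
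series-parallel network. Our matroid is simple and has rank $d+1$, and a
simple series-parallel network of that rank has at most $2d+1$ edges. So a
flat set has at most $2d$ nonzero points. In particular, if $D$ is not flat,
whether finite or infinite, we can choose a finite $D'$ as above that is not
flat.

\subsection{Proof of Theorem \ref{thm:paths}}

Let $D$ be flat and take $D'=D$. On positive weights $\theta=d\Theta$, with
$\Theta=\sum_Bc_B\log k_B$. Near any interior distribution the coefficients of
$\theta$ are smooth, even if some of its weights vanish. So $\Theta$ extends
smoothly to all interior distributions. On an interior path the $g_n$
eventually stay in a compact set of such distributions. By (\ref{eq:finite}),
$\langle\omega(a_n),\Delta a_n\rangle$ is the increment of
$b(\alpha(g_n))-\Theta(g_n)/2$ up to $O(n^{-2})$. Proposition \ref{prop:line}
now gives (i).

For (ii) choose a finite $D'$ that is not flat. By Lemma \ref{lem:closed} and
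analyticity, $d\theta\ne0$ on a dense set of positive weights. The set where
$\hat\alpha\in\Int P$ is open, and it is nonempty because it contains the
positive vectors of $Z$. The form $\theta$ is invariant under scaling of $k$,
and its value on the radial vector field is the constant $\sum_jk_jG_{jj}=d$.
By Cartan's formula $d\theta$ annihilates the radial field. Hence there are an
interior distribution $g^0$ with positive weights on $D'$, and vectors $u,u'$
with coordinate sums zero, such that $\Omega=d\theta_{g^0}(u,u')\ne0$.

Consider the curve
\[
g(t)=g^0+r(t)(u\cos t+u'\sin t),\qquad t\ge1,
\]
where either $r(t)=r_0$ or $r(t)=r_0t^{-1/4}$, with $r_0$ small. Expanding the
coefficients of $\theta$ to first order at $g^0$, and discarding exact forms,
we find
\begin{equation}
\label{eq:loop}
\int_{g[1,t]}\theta
=\int_1^tr(t')^2\Big\{\frac\Omega2+O(r_0)\Big\}\,dt'+O(1).
\end{equation}
In the first case the curve is periodic, so this integral is a nonzero
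multiple of $t$ plus $O(1)$. In the second case $g(t)\to g^0$ and the integral
tends to infinity with the sign of $\Omega$. Replacing $u'$ by $-u'$ reverses
the sign.

It remains to follow the curve with actual moves. For small $r_0$, the
derivative of $n\,g(\log n)$ in $n$ is the positive probability vector $g+g'$.
Choose the first three moves arbitrarily in $D'$. At each later round $n$ let
Reality choose a $\xi_j$ whose count is furthest below its target, the $j$th
coordinate of $n\,g(\log n)$. Before this move the deficits sum to one, so the
chosen deficit is positive and stays above $-1$. The other deficits do not
decrease. Thus the deficits are bounded below, and since they sum to zero
after the move, they are bounded. So $g_n=g(\log n)+O(1/n)$ and the path is
interior. By Lemma \ref{lem:ladder}, (\ref{eq:finite}) and Proposition
\ref{prop:line},
\[
R_N=-\frac12\int_{g[1,\log N]}\theta+O(1),
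\]
the error in replacing the $n$th term by an integral being $O(n^{-2})$. With
(\ref{eq:loop}) this proves (ii). \qed

\medskip
The periodic example also shows that the exponential decay in Theorem
\ref{thm:dates} is of the right kind. Let $\cG$ be a compact neighborhood of
the loop consisting of interior distributions. Then $g_n^{(t)}\in\cG$ for
$n\ge C(t+1)$, and Lemma \ref{lem:ladder} gives
$\rho_t\ge\gamma\log(T/(t+1))-C'$. So at least $Te^{-(u+C')/\gamma}-1$
starting dates have $\rho_t>u$.

\section{Some discussions}
\label{sec:discussion}

The observation in \cite{KTT} that neither strategy is generally superior
holds in two different senses. In a stationary market with a regular
limiting distribution, the two capitals are asymptotically proportional. On
interior paths of a game that is not flat, either can be polynomially larger.

The coordinates of $x_n$ need not be returns of primitive assets. They may be
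the payoffs of finitely many bounded, time-invariant trading rules that use
the past or stationary side information. The resulting process is again
stationary, so Theorem \ref{thm:stationary} applies when its limiting
distribution is regular.

Closedness of $\theta$ says that, asymptotically, the capital of SOS does not
depend on the order of the moves. A similar exchangeability condition decides
when sequential normalized maximum likelihood is Bayesian \cite{HB}.

Our results are asymptotic in a fixed dimension, and the constants deteriorate
as the distributions approach degeneracy. We have not determined the
distribution of the limit in Theorem \ref{thm:stationary} or the largest
possible $\gamma$ in Theorem \ref{thm:paths}.

\appendix
\section{A vanishing multiplier}

We prove Theorem \ref{thm:stationary}(ii). Put $\alpha^0=\alpha(g)$ and use
coordinates $(s,v)$ as in Section \ref{sec:line}. Suppose that $c_+$ of the
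$c$ multipliers are positive and $c_0\ge1$ are zero, with $\lambda_1=0$. Let
$y_n=\nabla f_n(\alpha^0)$, so that $Ey_n=(-\lambda,0)$ and
$\Sigma=Ey_ny_n\tp$ is positive definite. Write $L_n=\log\log n$ and
$\Psi_n=\Phi_n+b$. All estimates hold almost surely for large $n$.

By the law of the iterated logarithm, for $\delta$ in a small fixed ball,
\begin{align*}
\nabla\Phi_n(\alpha^0)&=n(-\lambda,0)+O(\sqrt{nL_n}),\\
-\nabla^2\Phi_n(\alpha^0+\delta)&=n\Sigma+O(\sqrt{nL_n}+n\|\delta\|).
\end{align*}
So if also $\alpha^0+\delta\in\Int P$, then for some $\kappa>0$
\[
\delta\cdot\nabla\Psi_n(\alpha^0+\delta)
\le-n\lambda\cdot s-\kappa n\|\delta\|^2+O(\sqrt{nL_n}\,\|\delta\|+1).
\]
By concavity the left side is nonnegative on the segment from $\alpha^0$ to
$\alpha_n^*$. Hence $\alpha_n^*-\alpha^0=O(\sqrt{L_n/n})$, and
$s_i(\alpha_n^*)=O(L_n/n)$ whenever $\lambda_i>0$. It follows that
\begin{equation}
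\label{eq:A1}
\max\Psi_n\le\Phi_n(\alpha^0)-(c_++c_0/2)\log n+O(L_n).
\end{equation}
The equation $\partial_{s_1}\Psi_n(\alpha_n^*)=0$ also gives
$1/s_1(\alpha_n^*)=O(\sqrt{nL_n})$.

For the universal portfolio, integrate over a box at $\alpha^0$ with sides
$1/n$ in the $c_+$ coordinates having $\lambda_i>0$, and $n^{-1/2}$ in the
others. This gives
\begin{equation}
\label{eq:A2}
\log\cK_n^U\ge\Phi_n(\alpha^0)-\frac{d+c_+}{2}\log n-O(L_n).
\end{equation}
Let $\Delta_n=\max\Psi_{n+1}-\Psi_{n+1}(\alpha_n^*)$. Telescoping, as in
\cite{KTT}, gives
$\log\cK_N^*=\max\Psi_N-\max\Psi_0-\sum_{n<N}\Delta_n$. By (\ref{eq:A1}) and
(\ref{eq:A2}),
\begin{equation}
\label{eq:A3}
R_N\le\frac{d-c}{2}\log N-\sum_{n<N}\Delta_n+O(L_N).
\end{equation}

We bound $\Delta_n$ from below by a trial step. Let $\Pi$ be the inverse of
the $v$-block of $\Sigma$, extended by zeros. Let $e$ be the vector with
$s_1$-coordinate one, the other $s$-coordinates zero, and $\Pi\Sigma e=0$. Put
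$y=y_{n+1}$, $t_n=(\log n)^{-1/2}$ and
\[
u=\frac1n\{\Pi y+t_n(e\cdot y)e\}.
\]
Among the coordinates $s$ this step changes only $s_1$, and by
$o(s_1(\alpha_n^*))$. Since $\nabla\Psi_n(\alpha_n^*)=0$, Taylor expansion of
$\Psi_{n+1}(\alpha_n^*+u)$ yields
\begin{align*}
\Delta_n&\ge y\cdot u-\frac n2u\tp\Sigma u
-O\Big(\frac{t_n^2L_n}{n}(e\cdot y)^2\Big)-O(n^{-4/3})\\
&\ge\frac{y\tp\Pi y}{2n}+\frac{t_n(e\cdot y)^2}{2n}-O(n^{-4/3}).
\end{align*}
Now $E\,y\tp\Pi y=d-c$ and $E(e\cdot y)^2=e\tp\Sigma e>0$. After centering,
both series converge almost surely, since their terms are independent with
summable variances. Therefore
\[
\sum_{n<N}\Delta_n\ge\frac{d-c}{2}\log N+e\tp\Sigma e\,\sqrt{\log N}-O(1).
\]
By (\ref{eq:A3}), $R_N\to-\infty$. \qed

\end{document}
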